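\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\Lloc}{L^1_{\mathrm{loc}}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\graph}{graph}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bdr}{bdr}
\DeclareMathOperator{\cl}{cl}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=2pt}

\title{A direct proof of the representation of Lipschitz weak solutions of convex Hamilton--Jacobi--Bellman equations on infinite horizon}
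\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Basco says that a locally Lipschitz function vanishing at infinity is a weak solution of a state constrained Hamilton--Jacobi--Bellman equation exactly when it is the value function of an associated infinite horizon control problem. The Hamiltonian is measurable in time, Lipschitz in the state and convex in the gradient, its Fenchel transform obeys integrable bounds, and an outward pointing condition holds. We give a short proof that uses neither viability theorems nor neighbouring feasible trajectories. One inequality between a solution and the value function comes from translating trajectories, the other from differentiating a penalized minimum in time. When there is no state constraint, the growth coefficient of the Hamiltonian is assumed locally integrable. This is implicit in the original proof, and the statement is false without it.
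\end{abstract}

\section{Introduction}

We study the Hamilton--Jacobi--Bellman (HJB) equation
\begin{equation}\label{hjb}
-V_t+H(t,x,-D_xV)=0\quad\text{on }(0,+\infty)\times\Omega,
\end{equation}
together with the condition at infinity
\begin{equation}\label{vanish}
\lim_{t\to+\infty}\,\sup_{x\in\Omega}|V(t,x)|=0.
\end{equation}
Here $\Omega\subset\R^n$ is non-empty and closed, and $H:\R^+\times\R^n\times\R^n\to\R$ is measurable in time and convex in its last variable. For continuous Hamiltonians, uniqueness is a subject of the theory of viscosity solutions \cite{CEL}, into which Soner \cite{Soner} introduced state constraints. Barron and Jensen \cite{BJ} and Frankowska \cite{Fr} showed that in the convex case subdifferentials alone describe the solutions. Frankowska, Plaskacz and Rze\.zuchowski \cite{FPR} treated time-measurable data by means of a viability theorem for absolutely continuous tubes.

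To regard a solution as a value function, one writes $H$ as the Hamiltonian of a control system with dynamics $f$ and running cost $\ell$. Representations $(f,\ell)$ that are Lipschitz in the state were constructed by Rampazzo \cite{Ra} and by Frankowska and Sedrakyan \cite{FS}. Misztela \cite{Mi} obtained them under weaker assumptions by parametrizing the epigraph of the Fenchel transform $H^*$.

Using a representation of the last kind, Basco \cite[Theorem 5.1]{Ba} characterized the locally Lipschitz weak solutions of \eqref{hjb}--\eqref{vanish} as the value function, under bounds on $H^*$ and an outward pointing condition. His proof passes from subdifferentials to normals to the epigraph and the hypograph, proves an invariance property of the hypograph, and then applies the uniqueness theorem of Basco and Frankowska \cite[Theorem 3.3]{BF1}. That theorem rests on the viability theory of \cite{FPR} and on the neighbouring feasible trajectory estimates of \cite{BF2}. The later paper \cite{Ba2} relies on a viability theorem for tubes of locally bounded variation. Recently Misztela and Plaskacz \cite[Remark 3.7]{MP} observed that the scaling of the controls in \cite{Ba,Ba2} can make $f$ and $\ell$ discontinuous in the state. Under their own hypotheses they construct a regular representation, and they too conclude by \cite[Theorem 3.3]{BF1}. These methods also reach lower semicontinuous solutions, which we do not consider.

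Our purpose is to prove Basco's theorem directly. It appears below as Corollary~\ref{basco}. The only change in the statement concerns the case $\Omega=\R^n$, where we make explicit a local integrability assumption without which the theorem fails (Remark~\ref{rem:main}). Two arguments replace the theory just described.
\begin{itemize}
\item A subsolution lies below the value function. We translate a piece of a feasible trajectory into $\inte\Omega$. Along almost every translate the ordinary chain rule applies. The translate need not solve the control system, so no trajectory has to be corrected.
\item A supersolution lies above the value function. We minimize a penalized cost over unconstrained trajectories up to time $t$. The derivative of the minimum in $t$ produces an element of the subdifferential of $V$, and the equation then bounds this derivative.
\end{itemize}
No tangent cones or tubes occur, and only textbook results are used without proof. The representation need not be continuous in the state, so the observation in \cite{MP} does not affect the argument.

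Several ingredients are borrowed. The second argument is modelled on the proof of the viability theorem in \cite{FPR} (see also \cite[Proposition 4.4]{Ba2}), which differentiates the distance between a reachable set and a tube. We combine that idea with the quadratic penalization familiar from \cite{CEL,Su}. Inward shifts go back to \cite{Soner}, and perturbing a curve so that it avoids a null set is a standard device for Lipschitz subsolutions (cf.\ \cite{FaSi}). The geometric consequence of the outward pointing condition that we use is due to Rockafellar \cite{Ro}. Epigraphical representations, Lemma~\ref{lem:epi}, and the passage to a variational problem are taken from \cite{Mi}. We prove what we need of all these.

Section 2 collects the standard tools. Sections 3 and 4 construct a representation of $H$ from an averaged metric projection. The main result is stated and proved in Section 5.

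\medskip
\noindent\textsc{Notations:} $\R^+=[0,+\infty)$, $B(x,r)$ is a closed Euclidean ball, $\B=B(0,1)$, and $\mu$ is the Lebesgue measure. For a set $K$, $d_K$ is the distance to $K$ and $\|K\|=\sup_{x\in K}|x|$. The Hausdorff distance, possibly infinite, is $d_{\mathscr H}$. We write $\mathscr C^m$ for the family of non-empty closed convex subsets of $\R^m$, and $\pi_K$ for the metric projection onto $K\in\mathscr C^m$. Functions in $\Lloc$ are integrable on every $[0,T]$. Measurability in $(t,x)$ is in the Lebesgue--Borel sense. A Carath\'eodory function is measurable in $t$ and continuous in the other variables.

\section{Preliminaries on non-smooth and convex analysis}

For $V:\R^+\times\Omega\to\R$, the Fr\'echet subdifferential $\partial_-V(t,x)$ consists of the pairs $(p_t,p)$ such that
\[
V(s,y)-V(t,x)\ge p_t(s-t)+\ps{p}{y-x}-o(|s-t|+|y-x|)
\]
as $(s,y)\to(t,x)$ in $\R^+\times\Omega$. Of the limiting normal cone $N_\Omega$ we use only one property: if $y$ is a nearest point of $\Omega$ to $x\notin\Omega$, then $x-y\in N_\Omega(y)$. For $\eta>0$ let
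\[
N^\eta_\Omega(x)=\{\nu\in\overline{\mathrm{co}}\,N_\Omega(y)\mid y\in\bdr\Omega\cap B(x,\eta),\ |\nu|=1\}.
\]
The Fenchel transform of $g$ is $g^*(q)=\sup_p\{\ps pq-g(p)\}$. The next facts can be found in \cite[Chapters 2, 11, 14]{RW} and \cite[Chapter 8]{AF}.

\begin{lemma}[\cite{AF,RW}]\label{lem:std}\leavevmode
\begin{enumerate}
\item If $g$ is proper, lower semicontinuous and convex, then so is $g^*$, and $g^{**}=g$. If $g$ is also finite, then for every $p$ there is $q$ with $g(p)+g^*(q)=\ps pq$.
\item For $K\in\mathscr C^m$, the map $\pi_K$ is $1$-Lipschitz, and $\frac12d_K^2$ is $C^1$ with gradient $\mathrm{id}-\pi_K$.
\item If $g(t,p)$ is finite, measurable in $t$ and convex in $p$, then the projection of a fixed point onto $\epi g(t,\cdot)^*$ is measurable in $t$.
\item \textup{(Filippov's lemma)} If $g(t,u)$ is Carath\'eodory and $e$ is measurable with $e(t)\in g(t,\B)$ a.e., then $e(t)=g(t,u(t))$ a.e.\ for some measurable $u(\cdot)$ with values in $\B$.
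\end{enumerate}
\end{lemma}

We also use the following standard form of Lebesgue's differentiation theorem.

\begin{lemma}\label{lem:leb}
Let $g:\R^+\times\R^k\to\R^m$ be Carath\'eodory, with $\sup_{|z|\le r}|g(\cdot,z)|\in\Lloc$ for all $r$.

Then almost every $t>0$ is a Lebesgue point of $g$, in the sense that
\[
\lim_{h,\varepsilon\to0+}\frac1h\int_{t-h}^{t+h}\sup_{|z'-z|\le\varepsilon}|g(\tau,z')-g(t,z)|\,d\tau=0\qquad\forall z\in\R^k.
\]
\end{lemma}

\begin{proof}
Fix an integer $r$ and a dense sequence $(g_j)$ in $C(B(0,r);\R^m)$. Let $t$ be a Lebesgue point of all the scalar functions $\tau\mapsto\|g(\tau,\cdot)-g_j\|_\infty$. The upper limit of the means of $\|g(\tau,\cdot)-g(t,\cdot)\|_\infty$ over $[t-h,t+h]$ is at most $2\inf_j\|g(t,\cdot)-g_j\|_\infty=0$. Since $g(t,\cdot)$ is continuous, the claim follows for $|z|<r$.
\end{proof}

\section{Parametrization of convex sets}

Lipschitz parametrizations are usually obtained by intersecting a convex set with a ball and taking the Steiner point \cite[Chapter 9]{AF}. The integration by parts that makes the Steiner point Lipschitz can be applied directly to the projection.

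\begin{theorem}\label{thm:par}
For $u\in\R^m$ and $K\in\mathscr C^m$ let
\[
R(u,K)=\frac1{\mu(\B)}\int_\B\pi_K\big(u+d_K(u)z\big)\,dz.
\]
Then $R(u,K)\in K$, with $R(u,K)=u$ if $u\in K$, and
\[
|R(u,K)-R(w,J)|\le2|u-w|+(2m+1)\,d_{\mathscr H}(K,J).
\]
\end{theorem}

\begin{proof}
The first two claims are clear. The map $R(\cdot,K)$ is $2$-Lipschitz because $\pi_K$ and $d_K$ are $1$-Lipschitz. It remains to compare $R(u,K)$ and $R(u,J)$. We may assume that $h:=d_{\mathscr H}(K,J)$ is finite, that $r:=d_K(u)\ge d_J(u)$, and that $r>0$.

Replacing the radius $d_J(u)$ by $r$ changes $R(u,J)$ by at most $h$. The remaining difference is the mean over $B(u,r)$ of $\pi_K-\pi_J=\nabla g$, where $g=\frac12(d_J^2-d_K^2)$. On this ball $d_J,d_K\le2r$ and $|d_J-d_K|\le h$, so $|g|\le2rh$. By the divergence theorem the mean of $\nabla g$ has norm at most $(m/r)\,2rh=2mh$.
\end{proof}

\section{Representation of the Hamiltonian}

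Throughout, $H$ is measurable in $t$. Consider the conditions:
\begin{itemize}[leftmargin=3.2em]
\item[H.1.] $H(t,x,\cdot)$ is convex for all $(t,x)$;
\item[H.2.] for each $r>0$ there is a measurable $C_r:\R^+\to\R^+$ such that
\[
|H(t,x,p)-H(t,y,p)|\le C_r(t)(1+|p|)|x-y|\qquad\forall t\ge0,\ x,y\in B(0,r),\ p\in\R^n.
\]
\end{itemize}
Let $H^*(t,x,\cdot)$ be the Fenchel transform of $H(t,x,\cdot)$, and let $D(t,x)$, $Ep(t,x)$, $Gr(t,x)$ be its domain, epigraph and graph. These sets are non-empty. Since the supremum defining $H^*$ may be taken over rational $p$, the function $H^*$ is jointly measurable.

\begin{definition}\label{def:rep}
An \emph{epigraphical representation} of $H$ is a map $\phi=(f,\ell):\R^+\times\R^n\times\B\to\R^n\times\R$, where $\B\subset\R^{n+1}$, which is measurable in $(t,x)$, continuous in $u$, and satisfies
\[
Gr(t,x)\subset\phi(t,x,\B)\subset Ep(t,x)\qquad\text{for a.e.\ $t$ and all $x$}.
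\]
\end{definition}

These inclusions give $f(t,x,\B)=D(t,x)$ and, by Lemma~\ref{lem:std}(i),
\[
H(t,x,p)=\sup_{u\in\B}\{\ps p{f(t,x,u)}-\ell(t,x,u)\}.
\]

\begin{theorem}[Representation]\label{thm:rep}
Assume \textup{H.1--2}, and put $\Phi(t,x,u)=R(u,Ep(t,x))$ for $u\in\R^{n+1}$.

Then:
\begin{enumerate}
\item $\Phi$ is measurable in $t$, and $\Phi(t,x,\cdot)$ maps into $Ep(t,x)$ and fixes each of its points;
\item for all $t\ge0$, $x,y\in B(0,r)$ and $u,w\in\R^{n+1}$,
\[
|\Phi(t,x,u)-\Phi(t,y,w)|\le5(n+1)C_r(t)|x-y|+2|u-w|;
\]
\item if $\omega$ is a finite measurable function with $\omega(t,x)\ge\|Gr(t,x)\|$ for a.e.\ $t$ and all $x$, then $\phi(t,x,u)=\Phi(t,x,\omega(t,x)u)$ is an epigraphical representation.
\end{enumerate}
\end{theorem}

The proof needs one estimate, which is contained in \cite[Theorem 2.3]{Mi}.

\begin{lemma}\label{lem:epi}
Assume \textup{H.1--2}. Let $x,y\in B(0,r)$ and $\delta=C_r(t)|x-y|$.

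Then $Ep(t,x)\subset Ep(t,y)+\delta(\B\times\{-1\})$. In particular $D(t,x)\subset D(t,y)+\delta\B$.
\end{lemma}

\begin{proof}
The set on the right is closed and convex, and is the epigraph of a proper function $g$. We have $g^*(p)=H(t,y,p)+\delta(|p|+1)\ge H(t,x,p)$. Hence $g=g^{**}\le H^*(t,x,\cdot)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rep}]
By Lemma~\ref{lem:std}(ii)--(iii), the integrand defining $\Phi(t,x,u)$ is Carath\'eodory in $(t,z)$, so $\Phi$ is measurable in $t$. By Lemma~\ref{lem:epi}, $d_{\mathscr H}(Ep(t,x),Ep(t,y))\le\sqrt2\,C_r(t)|x-y|$. Since $\sqrt2(2n+3)\le5(n+1)$, Theorem~\ref{thm:par} gives (i) and (ii). Statement (iii) follows because $Gr(t,x)\subset\omega(t,x)\B$.
\end{proof}

\begin{remark}\label{rem:rep}
The representation of \cite{Ba} also satisfies Definition~\ref{def:rep}. It has the form (iii), with a Steiner point retraction in place of $R$. Its scaling $\omega$ is either $\|Gr\|$, replaced by $1$ where this vanishes, or a majorant of $\|Gr\|$ given by a Carath\'eodory function plus $\gamma=\max\{0,\sup_{D}H^*\}$. So we need only check that $\|Gr\|$ and $\gamma$ are measurable in $(t,x)$.

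Let $(u_j)$ be dense in $\R^{n+1}$ and let $q_j(t,x)$ be the $\R^n$-component of $\Phi(t,x,u_j)$. These points are dense in $D(t,x)$. A proper lower semicontinuous convex function is continuous on the relative interior of its domain and on each closed segment in its domain. Hence the points $(q_j,H^*(t,x,q_j))$ are dense in $Gr(t,x)$. Thus $\|Gr\|$ and $\gamma$ are countable suprema of measurable functions.
\end{remark}

\section{The HJB equation on infinite horizon}

\subsection{Weak solutions and the main result}

We add two conditions on the Hamiltonian and a translation condition on $\Omega$:
\begin{itemize}[leftmargin=3.2em]
\item[H.3.] each $C_r$ is in $\Lloc$, and there is $c\in\Lloc$ such that
\[
|q|+|H^*(t,x,q)|\le c(t)(1+|x|)\qquad\text{for a.e.\ $t$, all $x$ and all $q\in D(t,x)$};
\]
\item[H.4.] there is $\varphi\in L^1(\R^+)$ such that $H^*(t,\cdot,\cdot)\ge\varphi(t)$ for a.e.\ $t$;
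\item[T.C.] for every $\bar x\in\Omega$ there are a neighbourhood $U$ of $\bar x$ and a bounded open set $Z$ with $0\in\cl Z$ and $(\Omega\cap U)+Z\subset\Omega$.
\end{itemize}

\begin{definition}[\cite{Ba}]
A continuous $V:\R^+\times\Omega\to\R$ is a \emph{weak solution} of \eqref{hjb} if, for a.e.\ $t>0$,
\begin{equation}\label{super}
-p_t+H(t,x,-p)\ge0\qquad\forall x\in\Omega,\ \forall(p_t,p)\in\partial_-V(t,x),
\end{equation}
with equality whenever $x\in\inte\Omega$.
\end{definition}

The \emph{value function} of an epigraphical representation $(f,\ell)$ is
\[
v(t,x)=\inf\int_t^{+\infty}\ell(s,\xi(s),u(s))\,ds,\qquad\inf\emptyset=+\infty.
\]
The infimum is over all measurable $u:[t,+\infty)\to\B$ and locally absolutely continuous $\xi:[t,+\infty)\to\Omega$ with $\xi(t)=x$ and $\xi'=f(s,\xi,u)$ a.e. By H.4 the integrals exist in $\R\cup\{+\infty\}$.

\begin{theorem}\label{main}
Assume \textup{H.1--4} and \textup{T.C.} Let $v$ be the value function of any epigraphical representation of $H$, and let $V:\R^+\times\Omega\to\R$ be locally Lipschitz and satisfy \eqref{vanish}.

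Then $V=v$ on $\R^+\times\Omega$ if and only if $V$ is a weak solution of \eqref{hjb}.
\end{theorem}

The next statement is Basco's theorem; (a)--(f) are his hypotheses H.2.1--6 and O.P.C. Here $\mathscr L_{\rm loc}$ is the set of non-negative $g\in\Lloc$ such that $\sup_{\mu(J)\le\sigma}\int_Jg\to0$ as $\sigma\to0$.

\begin{corollary}\label{basco}
Assume:
\begin{enumerate}[label=\textup{(\alph*)}]
\item \textup{H.1}, and \textup{H.2} with $C_r\le C$ for all $r$ and some $C\in\mathscr L_{\rm loc}$;
\item $H(t,x,\cdot)$ is Lipschitz with constant $\tilde c(t)(1+|x|)$, where $\tilde c$ is measurable;
\item the restriction of $H^*(t,x,\cdot)$ to $D(t,x)$ is bounded above near each point of $\cl D(t,x)$;
\item $\varphi(t)\le H^*(t,x,q)\le\tilde\varphi(t)(1+|x|)$ for a.e.\ $t$, all $x$ and all $q\in D(t,x)$, where $\varphi\in L^1(\R^+)$ and $0\le\tilde\varphi\in\Lloc$;
\item $|q|+|H^*(t,x,q)|\le\psi(t)$ for a.e.\ $t$, all $x\in\bdr\Omega$ and all $q\in D(t,x)$, where $\psi\in\mathscr L_{\rm loc}$;
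\item there are $\eta,\kappa,M>0$ such that, for a.e.\ $t$, all $y\in\bdr\Omega+\eta\B$ and all $q\in D(t,y)$ with $\inf_{\nu\in N^\eta_\Omega(y)}\ps\nu q\le0$, some $w\in D(t,y)\cap B(q,M)$ satisfies
\[
\ps\nu w\ge\kappa\quad\text{and}\quad\ps\nu{w-q}\ge\kappa\qquad\forall\nu\in N^\eta_\Omega(y).
\]
\end{enumerate}
If $\Omega=\R^n$, assume also that $\tilde c\in\Lloc$.

Then the conclusion of Theorem~\ref{main} holds, in particular for the representation of \cite{Ba}.
\end{corollary}

Both results are proved in Section~\ref{sec:proof}.

\begin{remark}\label{rem:main}
The requirement $\tilde c\in\Lloc$ for $\Omega=\R^n$ is not printed in the statement in \cite{Ba}, although the growth bound it provides is used there in Lemma 5.1(ii). It cannot be omitted. Take $\Omega=\R$ and $H(t,x,p)=b(t)p$, with $b(t)=1/|t-1|$ for $t\ne1$ and $b(1)=0$. Then $Gr(t,x)=\{(b(t),0)\}$, conditions (a)--(d) hold, and (e)--(f) are void. The function $V=0$ is a weak solution satisfying \eqref{vanish}. But $\xi'=b$ has no absolutely continuous solution near $t=1$, so $v(t,x)=+\infty$ for $t<1$.
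\end{remark}

\subsection{Arcs and their action}

In this subsection and the next we assume H.1--3. An \emph{arc} is a locally absolutely continuous curve with $\xi'(s)\in D(s,\xi(s))$ a.e. It is \emph{feasible} if it stays in $\Omega$. Its \emph{action} is the oriented integral
\[
A_t^s(\xi)=\int_t^sH^*(\tau,\xi(\tau),\xi'(\tau))\,d\tau .
\]
By H.3 and Gronwall's lemma, within a bounded time interval all arcs through a given $(t,x)$ satisfy, for a common $r>0$,
\begin{equation}\label{bound}
|\xi|\le r,\qquad|\xi'|+|H^*(\cdot,\xi,\xi')|\le(1+r)c\quad\text{a.e.}
\end{equation}
Write $\Phi=(F,\Lambda)$ for the map of Theorem~\ref{thm:rep}. Since $F(s,y,u)\in D(s,y)$, the map $F$ has linear growth. So for every $u\in\R^{n+1}$ the Carath\'eodory equation
\begin{equation}\label{ode}
\xi'(s)=F(s,\xi(s),u),\qquad\xi(t)=x,
\end{equation}
has a solution on $\R^+$, and this solution is an arc.

The first lemma is the classical compactness property.

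\begin{lemma}\label{lem:comp}
Every sequence of arcs on $[t_0,T]$ starting from $x_0$ has a subsequence $(\xi_k)$ converging uniformly to an arc $\xi$, with $A_{t_0}^t(\xi)\le\lim_kA_{t_0}^t(\xi_k)$ for all $t\in[t_0,T]$.
\end{lemma}

\begin{proof}
Put $\zeta_k(t)=A_{t_0}^t(\xi_k)$. By \eqref{bound} and the Arzel\`a--Ascoli theorem, a subsequence of $(\xi_k,\zeta_k)$ converges uniformly to an absolutely continuous pair $(\xi,\zeta)$. For $s<t$ and $p\in\R^n$, Fenchel's inequality gives
\[
\ps p{\xi_k(t)-\xi_k(s)}-\int_s^tH(\tau,\xi_k(\tau),p)\,d\tau\le\zeta_k(t)-\zeta_k(s).
\]
By H.2 the same holds for $(\xi,\zeta)$. Differentiating and taking the supremum over rational $p$, we get $H^*(\cdot,\xi,\xi')\le\zeta'$ a.e.
\end{proof}

The second lemma recovers $H$ from short arcs, outside a null set of times that does not depend on $x$ or $p$. Given $(t,x,p)$ and an arc with $\xi(t)=x$, put
\[
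Q_\xi(s)=\frac{A_t^s(\xi)+\ps p{\xi(s)-x}}{s-t}\qquad(s\ne t).
\]

\begin{lemma}\label{lem:short}
There is a set $E$ of full measure in $(0,+\infty)$ such that for all $t\in E$ and $x,p\in\R^n$, as $s\to t$ from either side:
\begin{enumerate}
\item $|\xi(s)-x|=O(|s-t|)$ and $Q_\xi(s)\ge-H(t,x,-p)-o(1)$, uniformly over the arcs with $\xi(t)=x$ defined between $t$ and $s$;
\item $Q_\xi(s)\to-H(t,x,-p)$ for some arc $\xi$ on $\R^+$ with $\xi(t)=x$.
\end{enumerate}
\end{lemma}

\begin{proof}
By H.3, $|H(t,x,p)|\le c(t)(1+|x|)(1+|p|)$ for a.e.\ $t$. Also $|\Phi(t,x,u)|\le2|u|+3c(t)(1+|x|)$, because $\Phi(t,x,\cdot)$ is $2$-Lipschitz and fixes $Gr(t,x)$. Thus Lemma~\ref{lem:leb} applies to $c$, $H$ and $\Phi$. Let $E$ be the set of their common Lebesgue points.

The first estimate in (i) follows from \eqref{bound}. Next, $Q_\xi(s)$ is the mean value between $t$ and $s$ of
\begin{equation}\label{integrand}
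H^*(\tau,\xi(\tau),\xi'(\tau))+\ps p{\xi'(\tau)}.
\end{equation}
This is at least $-H(\tau,\xi(\tau),-p)$, whose mean tends to $-H(t,x,-p)$ uniformly in $\xi$. So (i) holds.

For (ii), choose $q$ with $H^*(t,x,q)+\ps pq=-H(t,x,-p)$, and solve \eqref{ode} with $u=(q,H^*(t,x,q))$. Then \eqref{integrand} is at most $\Lambda(\tau,\xi(\tau),u)+\ps p{F(\tau,\xi(\tau),u)}$. Since $\Phi(t,x,u)=u$, the mean of this function tends to $-H(t,x,-p)$. Together with (i) this proves (ii).
\end{proof}

\subsection{Optimality principles}

Let $V:\R^+\times\Omega\to\R$ be locally Lipschitz, hence Lipschitz on compact sets.

\begin{proposition}\label{prop:sub}
Assume \textup{T.C.}, and that $-V_t+H(t,x,-D_xV)\le0$ a.e.\ in $(0,+\infty)\times\inte\Omega$.

Then every feasible arc $\xi$ on $[t_0,T]$ satisfies
\[
V(t_0,\xi(t_0))\le A_{t_0}^T(\xi)+V(T,\xi(T)).
\]
\end{proposition}

\begin{proof}
After subdividing $[t_0,T]$, we may assume that $\xi$ stays in one neighbourhood $U$ given by T.C. The set $(\Omega\cap U)+Z$ is open, so the curves $\xi+z$, $z\in Z$, lie in $\inte\Omega$. Take $r>\max|\xi|+\|Z\|$ and a Lipschitz constant $L$ of $V$ on $[t_0,T]\times(\Omega\cap B(0,r))$.

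By Rademacher's theorem, $V$ is differentiable and satisfies the assumed inequality at all points of $(0,+\infty)\times\inte\Omega$ outside a Borel null set $S$. By Fubini's theorem,
\[
\int_Z\int_{t_0}^T\mathbf 1_S(s,\xi(s)+z)\,ds\,dz\le\mu(S)=0.
\]
So for a.e.\ $z\in Z$ the chain rule applies at a.e.\ $s$. With $p=D_xV(s,\xi(s)+z)$, it gives
\begin{align*}
\frac d{ds}V(s,\xi(s)+z)&\ge H(s,\xi(s)+z,-p)+\ps p{\xi'(s)}\\
&\ge-H^*(s,\xi(s),\xi'(s))-C_r(s)(1+L)|z|,
\end{align*}
by H.2 and Fenchel's inequality. Integrate over $[t_0,T]$ and let $z\to0$ through such points of $Z$.
\end{proof}

\begin{proposition}\label{prop:super}
Assume that \eqref{super} holds for a.e.\ $t>0$. Let $x_0\in\Omega$ and $0\le t_0<T$.

Then some feasible arc $\xi$ on $[t_0,T]$ with $\xi(t_0)=x_0$ satisfies
\[
A_{t_0}^T(\xi)+V(T,\xi(T))\le V(t_0,x_0).
\]
\end{proposition}

\begin{proof}
\textsc{Step 1: the penalized minimum.} Let $\mathscr A$ be the set of all arcs on $[t_0,T]$ starting from $x_0$, feasible or not. It is non-empty by \eqref{ode}. With $r$ as in \eqref{bound}, put
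\[
Y=\Omega\cap B(0,4r),\qquad C=C_{4r},\qquad a(t)=\exp\int_t^T(1+3C(\tau))\,d\tau\ge1.
\]
For $k\in\mathbb N$ and $t\in[t_0,T]$ define
\begin{gather*}
J(t,\xi,y)=A_{t_0}^t(\xi)+V(t,y)+k\Big[a(t)|\xi(t)-y|^2+\int_{t_0}^td_\Omega(\xi(\tau))^2\,d\tau\Big],\\
\theta(t)=\min_{(\xi,y)\in\mathscr A\times Y}J(t,\xi,y).
\end{gather*}
The minimum exists by Lemma~\ref{lem:comp}, and $\theta(t_0)\le V(t_0,x_0)$. By \eqref{bound} and the Lipschitz continuity of $V$, the functions $J(\cdot,\xi,y)$ are absolutely continuous, with derivatives bounded by one integrable function independent of $(\xi,y)$. Hence $\theta$ is absolutely continuous.

Take $k$ so large that $5kr^2>2\max_{[t_0,T]\times Y}|V|$. Then every minimizer has $|y|<4r$. Indeed, if $|y|=4r$, then $|\xi(t)-y|\ge3r$ while $|\xi(t)-x_0|\le2r$, so replacing $y$ by $x_0$ lowers $J$.

\smallskip
\textsc{Step 2: $\theta'\le C/k$ a.e.} Fix $t\in E\cap(t_0,T)$ at which \eqref{super} holds, $\theta'(t)$ exists, and $a'(t)=-(1+3C(t))a(t)$. Let $(\xi,y)$ be a minimizer at time $t$, and put
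\[
x=\xi(t),\qquad\rho=|x-y|,\qquad p=2ka(t)(x-y),\qquad\beta=k\big(a'(t)\rho^2+d_\Omega(x)^2\big).
\]
The number $J(t,\xi,y)$ does not depend on the values of $\xi$ after time $t$. We may therefore assume that on $[t,T]$ the arc $\xi$ is the one given by Lemma~\ref{lem:short}(ii). Then, on both sides of $t$,
\begin{equation}\label{twosided}
A_t^s(\xi)+\ps p{\xi(s)-x}\le-(s-t)H(t,x,-p)+o(|s-t|).
\end{equation}
For $s>t$ this is part (ii) of that lemma. For $s<t$ it is part (i), multiplied by $s-t<0$.

Let $(s,y')\to(t,y)$ with $y'\in\Omega$. Eventually $y'\in Y$, because $|y|<4r$. Expand the bracket in $J$ to first order, using $|\xi(s)-x|=O(|s-t|)$. Up to an error $o(|s-t|+|y'-y|)$, we get
\begin{align*}
\theta'(t)(s-t)&\le J(s,\xi,y')-J(t,\xi,y)\\
&=V(s,y')-V(t,y)-\ps p{y'-y}+\beta(s-t)+A_t^s(\xi)+\ps p{\xi(s)-x}.
\end{align*}
Together with \eqref{twosided}, this shows that
\[
\big(\theta'(t)-\beta+H(t,x,-p),\ p\big)\in\partial_-V(t,y).
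\]
Now apply \eqref{super} at $(t,y)$, then H.2 and $d_\Omega(x)\le\rho$. Omitting the argument $t$ of $a$ and $C$,
\begin{align*}
\theta'(t)&\le\beta+H(t,y,-p)-H(t,x,-p)\\
&\le k(a'+1)\rho^2+C(1+2ka\rho)\rho\\
&=C\rho+k(1-a-Ca)\rho^2\ \le\ C(\rho-k\rho^2)\ \le\ C/k.
\end{align*}

\textsc{Step 3: the limit.} By Step 2, a minimizer $(\xi_k,y_k)$ at time $T$ satisfies
\[
A_{t_0}^T(\xi_k)+V(T,y_k)+k\Big[|\xi_k(T)-y_k|^2+\int_{t_0}^Td_\Omega(\xi_k)^2\,d\tau\Big]\le V(t_0,x_0)+\frac1k\int_{t_0}^TC\,d\tau.
\]
The first two terms are bounded independently of $k$, so the bracket tends to $0$. Let $\xi$ be the limit of a subsequence given by Lemma~\ref{lem:comp}. Then $d_\Omega(\xi)\equiv0$ and $y_k\to\xi(T)$ along this subsequence. Dropping the bracket and passing to the limit gives the claim.
\end{proof}

\subsection{Proofs of Theorem \ref{main} and Corollary \ref{basco}}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{main}]
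If $(\xi,u)$ is admissible in the definition of $v$, then $\xi$ is a feasible arc and $H^*(s,\xi,\xi')\le\ell(s,\xi,u)$ a.e., because $\phi$ takes values in $Ep$. Conversely, let $\xi$ be a feasible arc. Since $Gr\subset\phi(\cdot,\cdot,\B)$, Filippov's lemma gives a control $u$ with $\phi(s,\xi,u)=(\xi',H^*(s,\xi,\xi'))$ a.e. Therefore
\[
v(t,x)=\inf\{A_t^{+\infty}(\xi)\mid\xi\text{ feasible on }[t,+\infty),\ \xi(t)=x\}.
\]
Splitting and concatenating arcs, we obtain for $t<s$
\begin{equation}\label{dpp}
v(t,x)=\inf\{A_t^s(\xi)+v(s,\xi(s))\mid\xi\text{ feasible on }[t,s],\ \xi(t)=x\}.
\end{equation}

Suppose that $V$ is a weak solution, and fix $(t,x)\in\R^+\times\Omega$. At an interior point of differentiability the gradient of $V$ belongs to $\partial_-V$, so Proposition~\ref{prop:sub} applies. Letting $T\to+\infty$ there and using \eqref{vanish} gives $V(t,x)\le v(t,x)$. Next, apply Proposition~\ref{prop:super} successively on $[t,t+1],[t+1,t+2],\dots$ This yields a feasible arc from $(t,x)$ with
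\[
A_t^{t+j}(\xi)+V(t+j,\xi(t+j))\le V(t,x)\qquad\forall j\in\mathbb N.
\]
Letting $j\to+\infty$ gives $v(t,x)\le V(t,x)$.

Suppose now that $V=v$. Let $t\in E$, $x\in\Omega$ and $(p_t,p)\in\partial_-V(t,x)$. By the first estimate in Lemma~\ref{lem:short}(i), uniformly over feasible arcs through $(t,x)$,
\begin{equation}\label{last}
A_t^s(\xi)+V(s,\xi(s))-V(t,x)\ge(s-t)\big(p_t+Q_\xi(s)\big)-o(|s-t|).
\end{equation}
For $s>t$ the infimum of the left side is $0$, by \eqref{dpp}. Dividing by $s-t$ and using Lemma~\ref{lem:short}(i), we get $p_t\le H(t,x,-p)$. If $x\in\inte\Omega$, the arc of Lemma~\ref{lem:short}(ii) is feasible near $t$. For this arc and $s<t$ close to $t$, the left side of \eqref{last} is at most $0$, by \eqref{dpp} at $(s,\xi(s))$. Dividing by $s-t<0$ and letting $s\to t$, we get $p_t\ge H(t,x,-p)$. So $V$ is a weak solution.
\end{proof}

\begin{proof}[Proof of Corollary \ref{basco}]
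Conditions H.1, H.2 and H.4 are contained in (a) and (d). By Remark~\ref{rem:rep}, it remains to check H.3 and T.C.

The bound on $|H^*|$ in H.3 follows from (d). Let $q\in D(t,x)$. If $\Omega\ne\R^n$, fix $\bar x\in\bdr\Omega$. Then Lemma~\ref{lem:epi} and (e) give $|q|\le\psi(t)+C(t)|x-\bar x|$ for a.e.\ $t$. If $\Omega=\R^n$, then (b) gives $|q|\le\tilde c(t)(1+|x|)$. So H.3 holds.

Condition T.C.\ is obvious at interior points. Let $\bar x\in\bdr\Omega$. Choose a time $t$ at which (f) holds and any $q\in D(t,\bar x)$. The open cone
\[
\Gamma=\Big\{z\ \Big|\ \sup_{\nu\in N^\eta_\Omega(\bar x)}\ps\nu z<0\Big\}
\]
is non-empty: either it contains $-q$, or (f) applies to $q$ and it contains $-w$. Put $U=B(\bar x,\eta/3)$ and $Z=\Gamma\cap\inte B(0,\eta/3)$.

For $x\in\Omega\cap U$ and $z\in Z$, consider the Lipschitz function $g(s)=d_\Omega(x+sz)$. Let $s\in(0,1)$ be a point where it is differentiable. If $g(s)=0$, then $g'(s)=0$. Otherwise let $y\in\bdr\Omega$ be a nearest point of $\Omega$ to $x+sz$. Since $|y-\bar x|\le2|z|+|x-\bar x|\le\eta$, the vector $\nu=(x+sz-y)/g(s)$ belongs to $N^\eta_\Omega(\bar x)$. The function $\sigma\mapsto|x+\sigma z-y|$ touches $g$ from above at $s$, so $g'(s)=\ps\nu z<0$. Thus $g(1)\le g(0)=0$, that is, $x+z\in\Omega$.
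\end{proof}

\end{document}
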